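\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Multi-Server Private Retrieval and Linear Transformation: The Individual Privacy Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants $D$ out of $K$ messages, or $L$ MDS-coded linear combinations of them, from $N$ replicated servers of which any $T<N$ may collude. Individual privacy requires that, in the eyes of each coalition, every message keep its prior probability $\delta=D/K$ of being among those used. Heidarzadeh, Esmati, and Sprintson asked for the limits of this problem and for its advantage over joint privacy.

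We prove that the capacity is at most $1-(T/N)(1-\delta)$, and that for fixed $\delta$ and $K\to\infty$ this value is approached if and only if $L/D\to1$. It is therefore the asymptotic capacity of multi-message private information retrieval with individual privacy. Without collusion, it exceeds the joint-privacy capacity for every $0<\delta<1$. For retrieval with $\delta$ bounded away from $1$, we show that the second-order term has order exactly $\delta\log(1/\delta)/\log K$. We also find a threshold at $D\approx\sqrt K$: the capacity exceeds $1-T/N$ by $\Theta(D/K)$ above the threshold, and by $(1+D)^{-\Theta(K/D^2)}$ below it. All converse bounds apply to non-linear protocols.
\end{abstract}

\section{Introduction}
This paper concerns \emph{Private Linear Transformation with individual privacy (IPLT)} when the data is replicated on several servers. Each server holds the same $K$ messages, and a user needs $L$ linear combinations of $D$ of them. The user tries to download as little as possible without changing any server's belief about whether a given message is involved. For $L=D$ the user simply retrieves $D$ messages, and the problem is \emph{Private Information Retrieval with individual privacy (IPIR)}. This guarantee suits databases in which each record belongs to a person, who cares only whether the use of that record can be detected. It is weaker than \emph{joint privacy}, under which the queries reveal nothing about the set of $D$ messages.

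Individual privacy originates in~\cite{HKRS}, and most of its theory deals with one server~\cite{HKRS,HS20,HES,HS22}. For one server and no side information, it is shown in~\cite{HES} that the IPLT capacity is $D/K$ whenever $D\mid K$. In that setting the relaxation does not help retrieval: for $L=D$, the whole database must be downloaded under either notion of privacy.

For several servers, much more is known under joint privacy. Sun and Jafar found the capacity for $D=1$, without and with collusion~\cite{SJ17,SJ18}. Banawan and Ulukus found the capacity of retrieving $D$ messages from non-colluding servers when $D\ge K/2$ or $D\mid K$, and bounded it otherwise~\cite{BU}. Jointly private linear transformation was studied in~\cite{KS,EH}.

The multi-server problem with individual privacy was posed in~\cite[Section~VII]{HES}, together with the question of how much it gains over joint privacy. Esmati and Heidarzadeh~\cite{EH} then treated the case $L=1$, without collusion and under divisibility conditions on $K$ and $D$. For multi-message retrieval, we know of no earlier capacity result under individual privacy, and of no protocol shown to beat the joint-privacy capacity. One difficulty is that a query may now depend on the demand. The usual converse argument, which replaces the demand by any other demand while fixing one query, is thus unavailable.

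\subsection{Main Contributions}
We determine the asymptotic capacity of multi-server IPIR for every number of servers, every collusion level, and every ratio $D/K$. The same value bounds the IPLT capacity for all $L$, and we identify when that bound is asymptotically tight. For IPIR we also determine the order of the finite-$K$ correction, and locate a threshold at $D\approx\sqrt K$.

Our converse bounds come from a polymatroid attached to the answers of a coalition. The second-order bound adapts an argument of Razborov on submodular complexity measures~\cite{Raz} to a setting in which negations are not available. For achievability we introduce the \emph{Overlapping-Stars protocol}. It announces a few overlapping candidate sets, namely the stars of complete uniform hypergraphs, and retrieves one of them privately. Retrieval from a prescribed family of candidates was studied in~\cite{CWJ,IH}; here the family is ours to design. Interference is aligned with MDS codes, in the manner of~\cite{SJ18,FGHK}.

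\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. For $S\subseteq[K]$, its complement is $S^c$, its indicator vector is $\one_S$, and $w(S)=\sum_{i\in S}w(i)$ for a vector $w$. Logarithms are binary unless written $\ln$.

\section{Problem Setup}
\subsection{Models and Assumptions}
Fix integers $1\le T<N$ and $1\le L\le D<K$. Each of $N$ servers stores independent messages $X_1,\dots,X_K$, uniform on $\mathbb F_q^{\ell}$. The user's demand is $Z=VX_W$. Here $W$ is a uniform $D$-subset of $[K]$, the matrix $X_W$ has the messages indexed by $W$ as its rows, and $V$ is uniform among the $L\times D$ MDS matrices, i.e., those in which any $L$ columns are independent. The variables $W$, $V$, $X$ are independent, and the servers know only their distributions.

\subsection{Privacy and Recoverability Conditions}
From $(W,V)$ and private randomness, the user forms discrete queries $Q_1,\dots,Q_N$. Server $n$ returns a function $A_n$ of $(Q_n,X)$. The \emph{individual privacy condition} is
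\[
\Pr(i\in W\mid Q_{\cT})=D/K
\]
for all $i\in[K]$ and all $T$-subsets $\cT\subset[N]$. The \emph{recoverability condition} is that $Z$ be determined by the answers, the queries, and $(W,V)$. Both conditions must hold exactly.

\subsection{Problem Statement}
The rate of a protocol is $H(Z\mid W,V)/\sum_nH(A_n)$. The capacity $C$ is the supremum of the rate over all protocols, all $q$, and all $\ell$. We seek $C$ as a function of $N,T,K,D,L$.

\section{Main Results}
Theorems~\ref{thm:ub} and~\ref{thm:lb} give upper and lower bounds on $C$, and Corollary~\ref{cor} collects the regimes in which they match. Throughout,
\[
\theta=\frac TN,\qquad \delta=\frac DK,\qquad C^*=1-\theta+\theta\delta .
\]
The rate $1-\theta$ is always achievable by a standard scheme (Section~\ref{sec:ach}). We therefore define the \emph{gain} $\gamma\ge0$ by
\[
C=1-\theta+\theta\gamma .
\]

\begin{theorem}\label{thm:ub}
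The IPLT capacity satisfies the following bounds.
\begin{itemize}
\item[(a)] $C\le C^*$.
\item[(b)] For each $\delta_0<1$ there is $c_1=c_1(\theta,\delta_0)>0$ such that, whenever $\delta\le\delta_0$,
\[
C\le C^*-c_1\frac{\delta\log(1/\delta)}{\log K}.
\]
\item[(c)] For $0<\delta_1\le\delta_0<1$ and $0<\lambda<1$ there is $c_2=c_2(\theta,\delta_0,\delta_1,\lambda)>0$ such that $C\le C^*-c_2$ whenever $\delta_1\le\delta\le\delta_0$ and $L\le\lambda D$.
\item[(d)] $C\le(1-\theta)\big/\big(1-(1+L)^{-(1-\theta)K/(6DL)}\big)$.
\end{itemize}
\end{theorem}

The proof, given in Section~\ref{sec:conv}, covers all protocols and all field sizes.

\begin{theorem}\label{thm:lb}
For $L=D$, the gain satisfies the following bounds.
\begin{itemize}
\item[(a)] $\displaystyle\gamma\ge\delta-\frac{6}{1-\theta}\cdot\frac{\delta\log(11/\delta)}{\log K}$.
\item[(b)] If $D\ge2\sqrt K$, then $\gamma\ge(1-\theta)\delta/9$.
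\item[(c)] If $D\le2\sqrt K$, then $\gamma\ge\frac14(1-\theta)(2ND)^{-12K/D^2}$.
\end{itemize}
For $L<D$, the resulting lower bounds on $C$ hold after multiplication by $L/D$.
\end{theorem}

All three bounds come from one protocol, described in Section~\ref{sec:ach}.

\begin{corollary}\label{cor}
Fix $N$, $T$, and $\delta_0<1$.
\begin{itemize}
\item[(i)] Let $K\to\infty$ and $D/K\to\delta_\infty\in(0,1)$. Then $C\to1-\theta(1-\delta_\infty)$ if and only if $L/D\to1$.
\item[(ii)] Uniformly over $L=D\le\delta_0K$,
\[
C=1-\frac TN\Big(1-\frac DK\Big)-\Theta\Big(\frac DK\cdot\frac{\log(K/D)}{\log K}\Big).
\]
\item[(iii)] Uniformly over $L=D\le\delta_0K$,
\[
\gamma=\begin{cases}\Theta(D/K),& D\ge2\sqrt K,\\ (1+D)^{-\Theta(K/D^2)},& D\le 2\sqrt K.\end{cases}
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:ub}(a,c) and~\ref{thm:lb}(a), part (ii) from Theorems~\ref{thm:ub}(b) and~\ref{thm:lb}(a), and the first case of (iii) from Theorems~\ref{thm:ub}(a) and~\ref{thm:lb}(b). In the second case put $y=(K/D^2)\log(1+D)\ge1/4$. Theorem~\ref{thm:lb}(c) gives $\log(1/\gamma)=O(y)$. Theorem~\ref{thm:ub}(d) gives $\log(1/\gamma)\ge(1-\theta)y/6-O(1)$, and Theorem~\ref{thm:ub}(a) gives $\log(1/\gamma)\ge\log(1/\delta_0)>0$. Hence $\log(1/\gamma)=\Omega(y)$.
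\end{proof}

\begin{remark}
Let $T=1$ and $k=\lfloor1/\delta\rfloor$. By~\cite[Theorems 1 and 2]{BU}, the reciprocal of the joint-privacy retrieval capacity is at least
\[
1+N^{-1}+\dots+N^{-(k-1)}+(1/\delta-k)N^{-k},
\]
whereas $1/C^*=\sum_{i\ge0}(1-\delta)^iN^{-i}$. Both expressions have the form $\sum_ia_iN^{-i}$ with $0\le a_i\le1$ and $\sum_ia_i=1/\delta$, and the first is the unique maximizer. Thus individual privacy is strictly cheaper for every fixed $0<\delta<1$ and large $K$. For two servers and $\delta=1/2$, the limits are $3/4$ and $2/3$. For small $\delta$, the gain is $O(N^{-1/\delta})$ under joint privacy, but $\Theta(\delta)$ under individual privacy as soon as $D\ge2\sqrt K$.
\end{remark}

\begin{remark}
Setting $\theta=1$ gives $C^*=D/K$. When $D\mid K$, one server attains this value exactly for every $L$~\cite{HES}. Theorem~\ref{thm:ub}(b,c) shows that for $T<N$ both the exactness and the independence of $L$ are lost.
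\end{remark}

\section{IPLT Protocols and Polymatroids}\label{sec:poly}
Fix a protocol, and measure entropy in units of one message. Let $\cT$ be a uniform $T$-subset of $[N]$, independent of everything else, and call $(\cT,Q_\cT)$ the \emph{view}. In this section and the next, information quantities involving $A_\cT$ or $A_{[N]}$ are computed over the randomness of $X$ alone, and $\E$ averages over the remaining randomness. Define
\[
f(S)=H(A_\cT\mid X_{S^c}),\qquad F(S)=H(A_{[N]}\mid X_{S^c}).
\]
The function $f$ is determined by the view. Since the messages are independent, $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f(\{i\})\le1$. For fixed queries and fixed $S$, Han's inequality~\cite{Han} states that
\begin{equation}\label{eq:han}
\E_\cT f(S)\ge\theta F(S).
\end{equation}

A \emph{base} of $f$ is a vector $w\ge0$ with $w(S)\le f(S)$ for all $S$ and $w([K])=f([K])$. Bases form a convex set. For each ordering of $[K]$ there is a \emph{greedy} base, which agrees with $f$ on all initial segments~\cite{Edm}.

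Put $\bar H=\E F([K])$ and $\bar h=\E f([K])$, so that $\theta\bar H\le\bar h\le\bar H$ and $L\le\bar H$. The total download is at least $\bar H$, and also at least $\bar h/\theta$, by subadditivity. Define
\begin{align*}
s&=C^*\bar H-L,\\
\varepsilon&=\E f(W^c)-(1-\delta)\bar h,\\
\iota&=\E\, I(A_\cT;X_W\mid Z).
\end{align*}
Then
\begin{equation}\label{eq:rate}
\text{rate}\le L/\bar H=C^*-s/\bar H .
\end{equation}

\begin{lemma}\label{lem:slack}
We have $s\ge\varepsilon+\iota+(1-\delta)(\bar h-\theta\bar H)$, and the three terms on the right are nonnegative.
\end{lemma}

\begin{proof}
Choose a base $w$ depending only on the view. Privacy gives $\E f(W^c)\ge\E w(W^c)=(1-\delta)\bar h$, which is a form of Shearer's inequality~\cite{CGFS}. So $\varepsilon\ge0$. By recoverability,
\begin{align*}
F([K])&=L+H(A_{[N]}\mid Z)\ge L+H(A_\cT\mid Z)\\
&=L+f(W^c)+I(A_\cT;X_W\mid Z).
\end{align*}
Take expectations and subtract $L+(1-\delta)\theta\bar H$.
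\end{proof}

Thus, in a nearly optimal protocol, a fixed base almost agrees with $f$ on $W^c$. The next lemma extends this information to Boolean combinations of several possible supports. A \emph{cell} of sets $W_1,\dots,W_r$ is a class of indices having the same pattern of membership in these sets. The proof follows the random-function argument of~\cite{Raz}. That argument would also need a bound on $\rho(W_j)$, which we do not have; adding the sum $\sum_jb_j$ removes this need.

\begin{lemma}\label{lem:cells}
Let $w_0$ be a base of $f$, and put $\rho(S)=f(S)-w_0(S)$. Let $W_1,\dots,W_r\subseteq[K]$, let $b_j=\one_{W_j^c}$, and let $G$ be any union of cells. Then every base $w$ satisfies
\[
\Big\langle w-w_0,\ \sum_{j=1}^rb_j+\tfrac12\one_G\Big\rangle\le2\sum_{j=1}^r\rho(W_j^c).
\]
\end{lemma}

\begin{proof}
The function $\rho$ is nonnegative and submodular, and vanishes at $\emptyset$ and $[K]$. For $\Phi:[K]\to\mathbb Z$ let
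\[
\hat\rho(\Phi)=\sum_{k\in\mathbb Z}\rho(\{\Phi\ge k\})=\max_{w\text{ base}}\langle w-w_0,\Phi\rangle .
\]
The second equality holds because a greedy base agrees with $f$ on all the level sets. It shows that $\hat\rho$ is subadditive and unchanged by adding constants. Submodularity on each level gives
\begin{equation}\label{eq:lattice}
\hat\rho(\Phi\vee\Phi')+\hat\rho(\Phi\wedge\Phi')\le\hat\rho(\Phi)+\hat\rho(\Phi'),
\end{equation}
where $\vee$ and $\wedge$ are the pointwise maximum and minimum.

For $\psi:\{0,1\}^k\to\{0,1\}$ let
\[
\Phi_\psi=b_1+\dots+b_k+\psi(b_1,\dots,b_k),
\]
and let $a_k$ be the mean of $\hat\rho(\Phi_\psi)$ over uniform $\psi$. Then $a_0=0$. Let $\psi_0,\psi_1$ be obtained by fixing the last argument of $\psi$, and $\tilde\psi$ by negating it. Since $|\Phi_{\psi_0}-\Phi_{\psi_1}|\le1$, checking the cases $b_k=0$ and $b_k=1$ gives
\begin{align*}
\Phi_{\psi_0}\vee(\Phi_{\psi_1}+2b_k-1)&=\Phi_\psi,\\
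\Phi_{\psi_0}\wedge(\Phi_{\psi_1}+2b_k-1)&=\Phi_{\tilde\psi}-1.
\end{align*}
Averaging~\eqref{eq:lattice} yields $2a_k\le2a_{k-1}+2\rho(W_k^c)$. Hence $a_r\le\sum_j\rho(W_j^c)$.

Now take $k=r$. Let $\psi'$ equal $\psi$ on the patterns of the cells in $G$, and $1-\psi$ on all other patterns. Then $\psi'$ is also uniform. By~\eqref{eq:lattice} and $\hat\rho\ge0$, the mean of $\hat\rho(\Phi_\psi\wedge\Phi_{\psi'})$ is at most $2a_r$. So the mean of $\langle w-w_0,\Phi_\psi\wedge\Phi_{\psi'}\rangle$ is at most $2a_r$ too. Finally, the mean of $\Phi_\psi\wedge\Phi_{\psi'}$ is $\sum_jb_j+\frac12\one_G$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:conv}
Part (a) follows from~\eqref{eq:rate} and Lemma~\ref{lem:slack}. For (b) and (c), we show that recoverability provides a base with unusually large weight on $W$. By Lemma~\ref{lem:cells}, this forces $s$ to be large whenever $W$ is close to a union of cells of a few other supports.

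\subsection{Approximating the Support by Cells}
Let $J$ be a uniform $L$-subset of $W$. As $V$ is MDS, $H(Z\mid X_{J^c})=L$. Hence $F(J)\ge L$, and $\E f(J)\ge\theta L$ by~\eqref{eq:han}. Let $w$ be the greedy base for the ordering that lists $J$ and then $J^c$, each increasingly, and put
\[
w_0=\E[w\mid\text{view}].
\]
This is a base. Let $\nu$ be the average of the uniform distribution on $[K]$ and the distribution $w_0/f([K])$; if $f([K])=0$, let $\nu$ be uniform.

Given the view, draw $W_1,W_2,\dots$ from the posterior of $W$, independently of each other and of $(W,V,J)$. Write $\E'$ for expectation given the view. Assume $\delta\le\delta_0$, and put $\eta=\theta(1-\theta)(1-\delta_0)/8$.

\begin{lemma}\label{lem:gain}
Let $B\subseteq[K]$ depend only on the view. Let $G$ be a union of cells of $W_1,\dots,W_r$, determined by the view and $W,W_1,\dots,W_r$. Suppose that for every view
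\begin{equation}\label{eq:approx}
\begin{aligned}
\E'\nu\big((W\setminus G)\setminus B\big)&\le\eta\delta,\\
\E'\nu\big((G\setminus W)\setminus B\big)&\le\eta .
\end{aligned}
\end{equation}
Then
\[
4\eta\bar H\le\Big(4r+\frac1{1-\delta_0}\Big)s+2\,\E w_0(B).
\]
\end{lemma}

\begin{proof}
Given the view, $w$ is independent of $b_j$, the vector $\E'b_j$ is constant, and $w-w_0$ has sum zero. Hence $\E'\langle w-w_0,b_j\rangle=0$. Also $\E\rho(W_j^c)=\varepsilon$. Lemma~\ref{lem:cells} therefore gives
\[
\E w(G)-\E w_0(G)\le4r\varepsilon\le4rs .
\]
We have $w(G)\ge f(J)-w(J\setminus G)$ and $w(i)\le1$. Given the view, $W$, and $G$, each element of $W$ lies in $J$ with probability $L/D$. Using $|S|\le2K\nu(S)$ and~\eqref{eq:approx},
\[
\E w(G)\ge\theta L-2\eta L-\E w_0(B).
\]
Using $w_0(S)\le2f([K])\nu(S)$, privacy, and~\eqref{eq:approx},
\[
\E w_0(G)\le\delta\bar h+2\eta\bar h+\E w_0(B).
\]
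These three inequalities give
\[
\theta L-\delta\bar h\le4rs+4\eta\bar H+2\,\E w_0(B).
\]
On the other hand, substituting $L=C^*\bar H-s$ and using Lemma~\ref{lem:slack},
\begin{align*}
\theta L-\delta\bar h&=\theta(1-\theta)(1-\delta)\bar H-\theta s-\delta(\bar h-\theta\bar H)\\
&\ge8\eta\bar H-s/(1-\delta_0).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:predict}
Fix the view and $0<\kappa<1$. Let $x$ be a random index, independent of $W,W_1,\dots,W_r$, that takes at most $n$ values. There is a union $G$ of cells of $W_1,\dots,W_r$, determined by these sets and $W$, such that
\[
\Pr(x\in W\setminus G)\le\frac{\log n}{r\log(1/\kappa)},\qquad \Pr(x\in G)\le\frac\delta\kappa .
\]
For $\kappa=1/2$, moreover, $\Pr(x\in W\triangle G)\le(\log n)/r$.
\end{lemma}

\begin{proof}
Regard $W$ as $W_{r+1}$. Consider the entropy of $\one_{W_j}(x)$ conditioned on all $r+1$ sets and on $\one_{W_1}(x),\dots,\one_{W_{j-1}}(x)$. These $r+1$ entropies sum to at most $\log n$ bits, and they are nonincreasing in $j$ by exchangeability. So the last is at most $(\log n)/r$. It equals $\E'h_2(P)$, where $h_2$ is the binary entropy function and $P$ is the probability that $x\in W$ given the sets and the cell of $x$.

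Let $G$ consist of the cells with $P>\kappa$. The three claims follow, in order, from $h_2(P)\ge P\log(1/P)$, from $\E'P=\delta$, and from $h_2(P)\ge\min\{P,1-P\}$.
\end{proof}

\subsection{Part (b)}
Take $B=\emptyset$, and apply Lemma~\ref{lem:predict} with $x\sim\nu$ and $n=K$. If $\delta\le\eta^2$, use
\[
\kappa=\sqrt\delta,\qquad r=\Big\lceil\frac{2\log K}{\eta\delta\log(1/\delta)}\Big\rceil .
\]
Otherwise use $\kappa=1/2$ and $r=\lceil\log K/(\eta\delta)\rceil$. In both cases~\eqref{eq:approx} holds. Since $K\ge1/\delta$, in both cases $r$ is at most $\log K/(\delta\log(1/\delta))$ times a constant depending on $\eta$. Lemma~\ref{lem:gain} gives $s/\bar H\ge4\eta/(4r+(1-\delta_0)^{-1})$, and~\eqref{eq:rate} completes the proof.

\subsection{Part (c)}
We now approximate $W$ with $r$ independent of $K$. Put
\[
\beta=\frac{(1-\lambda)\delta_1}4,\quad r=\Big\lceil\frac{2\log(1+1/\beta)}{\eta\delta_1}\Big\rceil,\quad\xi=\frac{\eta\delta_1}{4(r+1)},
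\]
and fix an integer $k$ with $(1-\xi/2)^k\le\beta$. Given the view, let the distance between two indices be the probability that $W$ contains exactly one of them. This is a pseudometric. Let $B$ be the set of indices whose closed ball of radius $\xi$ has fewer than $\beta K$ elements.

Choose a maximal set of centers outside $B$ with pairwise disjoint balls. There are at most $1/\beta$ centers, and each $i\notin B$ is within $2\xi$ of a center $z(i)$. Put $z(i)=1$ for $i\in B$. Draw $x\sim\nu$ and apply Lemma~\ref{lem:predict} to $z(x)$ with $\kappa=1/2$. Then $z(x)\in W\triangle G$ with probability at most $\eta\delta_1/2$. An index $i\notin B$ is separated from $z(i)$ by one of $W,W_1,\dots,W_r$ with probability at most $2\xi(r+1)=\eta\delta_1/2$. Hence~\eqref{eq:approx} holds.

It remains to bound $\E w_0(B)$. Let $U=W\cap W_1\cap\dots\cap W_{k-1}$. If $j$ is farther than $\xi$ from $i$, then $\Pr(j\in W\mid i\in W)\le1-\xi/2$ given the view. So for $i\in B$,
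\[
\E'\big[\,|U|\ \big|\ i\in U\big]\le\beta K+K(1-\xi/2)^k\le(D-L)/2 .
\]
By Markov's inequality,
\begin{equation}\label{eq:small}
\E\big[w_0(U)\one\{|U|\le D-L\}\big]\ge\tfrac12\delta^k\,\E w_0(B).
\end{equation}
By the definitions, $w_0(U)=I(A_\cT;X_U)+\rho(U^c)$. Since $\rho$ is subadditive, $\E\rho(U^c)\le k\varepsilon$. If $|U|\le D-L$, the MDS property makes $X_U$ independent of $Z$, and so $I(A_\cT;X_U)\le I(A_\cT;X_W\mid Z)$. The left side of~\eqref{eq:small} is thus at most $\iota+k\varepsilon\le ks$.

Consequently $\E w_0(B)\le2k\delta_1^{-k}s$. Lemma~\ref{lem:gain} now bounds $s/\bar H$ below by a positive constant, as required.

\subsection{Part (d)}
Let $S$ contain each index independently with probability $\sigma$, independently of everything else. Put
\[
\varphi(\sigma)=\E f(S),\qquad\Delta_i=f(S\cup\{i\})-f(S\setminus\{i\}),
\]
so that $\varphi'(\sigma)=\sum_i\E\Delta_i\ge0$. Given the messages outside $S\cup J$, the demand still has entropy $L$. Hence $F(S\cup J)\ge L+f(S\setminus W)$, and~\eqref{eq:han} gives
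\begin{equation}\label{eq:step}
\E f(S\cup J)\ge\theta L+\theta\,\E f(S\setminus W).
\end{equation}

By submodularity, $f(S\cup J)\le f(S)+\sum_{i\in J}\Delta_i$. Given the view and $S$, each index lies in $J$ with probability $L/K$. Therefore
\begin{equation}\label{eq:up}
\E f(S\cup J)\le\varphi+(L/K)\varphi' .
\end{equation}

For $i\in W$ put $\Delta_i'=f((S\setminus W)\cup\{i\})-f(S\setminus W)$. Then $f(S)-f(S\setminus W)\le\sum_{i\in S\cap W}\Delta_i'$. Condition on the view, $W$, and $S\setminus W$. The last sum has mean $\sigma\sum_{i\in W}\Delta'_i$. Also $\Delta_i=\Delta_i'$ when $S$ misses $W\setminus\{i\}$, which has probability $(1-\sigma)^{D-1}$. Since privacy gives $\E\sum_{i\in W}\Delta_i=\delta\varphi'$, we obtain
\begin{equation}\label{eq:down}
\E f(S\setminus W)\ge\varphi-\sigma(1-\sigma)^{1-D}\delta\varphi' .
\end{equation}

For $\sigma\le\sigma_0=\ln(1+L)/(3D)\le1/3$, we have
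\[
D\sigma(1-\sigma)^{1-D}\le D\sigma e^{2D\sigma}\le e^{3D\sigma}-1\le L .
\]
So~\eqref{eq:step}--\eqref{eq:down} yield $(2L/K)\varphi'\ge\theta L-(1-\theta)\varphi$ on $[0,\sigma_0]$. Integrating from $\varphi(0)=0$,
\[
\bar h\ge\varphi(\sigma_0)\ge\frac{\theta L}{1-\theta}\Big(1-e^{-(1-\theta)K\sigma_0/(2L)}\Big).
\]
The rate is at most $\theta L/\bar h$, which proves (d).

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:ach}
Our protocol retrieves $X_W$, from which the user computes $VX_W$. This accounts for the factor $L/D$, and we may assume $L=D$.

We use the following standard \emph{basic scheme}~\cite{FGHK} as a subroutine. Each server returns one linear combination of all stored symbols. For each symbol, its $N$ coefficients form an independent uniform codeword of an $[N,T]$ MDS code. The user adds one desired linear function to the combination requested from each of the servers $T+1,\dots,N$. The first $T$ answers determine the interference in the others, and any $T$ servers see uniform coefficients. The rate is $1-\theta$.

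\subsection{Candidates and Rows}
Choose integers $g,a\ge1$ and $m\ge t\ge2$ such that
\begin{equation}\label{eq:par}
K_1=ga\binom mt\le K,\qquad\delta'=\frac t{gm}\le\delta .
\end{equation}
The messages will be placed in $K$ positions. Of these, $K_1$ \emph{core} positions are labeled by the triples $(v,E,i)$, where $v\in[g]$, $E$ is a $t$-subset of $[m]$, and $i\in[a]$. The \emph{candidates} are the $gm$ stars
\[
U_{v,j}=\{(v,E,i):j\in E,\ i\in[a]\}.
\]
Each has size $D_1=a\binom{m-1}{t-1}=\delta'K_1\le D$. Each core position lies in a fraction $\delta'$ of the candidates.

A \emph{row} is a word $(R_1,\dots,R_g)$ whose entries are blanks or $(t-1)$-subsets of $[m]$, not all blank. Its \emph{support} consists of the positions $(v,E,i)$ for which $R_v$ is not blank and $R_v\subset E$. A row with $b$ blanks is listed $T^b(N-T)^{g-b}$ times, so the list has length
\[
n_0=\Big(T+(N-T)\tbinom m{t-1}\Big)^g-T^g .
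\]

Fix a candidate $U=U_{v,j}$. Divide the list into \emph{groups}: two rows are in the same group if they coincide once any $v$th entry containing $j$ is replaced by a blank. The rows of a group have the same support outside $U$. There are three kinds of groups.
\begin{itemize}
\item[1)] $R_v$ is a set not containing $j$. Every row of such a group meets $U$, at the positions with $E=R_v\cup\{j\}$.
\item[2)] $R_v$ is blank or contains $j$, and some other entry is not blank. The fraction of rows that miss $U$ is $T/\big(T+(N-T)\binom{m-1}{t-2}\big)\le\theta$.
\item[3)] $R_v$ contains $j$, and all other entries are blank. The supports in this \emph{pure} group lie inside $U$.
\end{itemize}
The pure group makes up a fraction
\[
p=T^{g-1}(N-T)\tbinom{m-1}{t-2}\big/n_0
\]
of the list. In particular, $p=(t-1)/m$ if $g=1$, and $p\ge(Nm)^{-g}$ if $t=2$.

\subsection{The Overlapping-Stars Protocol}
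The protocol uses $n_1=(N-T)(m-1)!\,a!$ copies of the list, and message length
\[
\ell=n_1n_0(N-T+Tp)/D_1 .
\]
Since $D_1$ divides $(m-1)!\,a!$, this is an integer multiple of $N-T$. We let $q\to\infty$ with all other parameters fixed.

\smallskip
\textbf{Step 1:} Independently of $W$, the user draws a uniform candidate $U$ and a $D$-set of positions $W'\supseteq U$. Given $U$, each other core position lies in $W'$ with probability $(\delta-\delta')/(1-\delta')$, and each non-core position with probability $\delta$. Such a distribution exists: the prescribed marginals sum to $D$, and every vector in $[0,1]^K$ with sum $D$ is a convex combination of indicators of $D$-sets. Unconditionally, every position lies in $W'$ with probability $\delta$. The user then draws a uniform bijection $\pi$ from message indices to positions subject to $\pi(W)=W'$, and sends $\pi$ to all servers.

\smallskip
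\textbf{Step 2:} For each row in each copy of the list, each server is asked for one linear combination of the symbols stored on the support of that row. The coefficients of symbols on $U$ are independent and uniform. For a group of $k$ rows in one copy, identify the $Nk$ server--row pairs with the coordinates of an $[Nk,Tk]$ MDS code. For each symbol on the common support outside $U$, its $Nk$ coefficients form an independent uniform codeword. We correct this distribution slightly in~\eqref{eq:fix} below.

\smallskip
\textbf{Step 3:} The user retrieves the $D-D_1$ messages on $W'\setminus U$ by the basic scheme, with fresh randomness.

\begin{lemma}\label{lem:ach}
Under~\eqref{eq:par}, the corrected protocol satisfies the individual privacy and recoverability conditions. With $x=D_1/D$, it shows that $\gamma\ge p\omega$ for some $\omega\le1$ with
\[
\omega\ge(1-\theta)x,\qquad1-\omega\le\frac{1-x}{1-\theta}.
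\]
\end{lemma}

\begin{proof}
\emph{Decoding.} In a non-pure group of $k$ rows, the $(N-T)k$ parity checks of the MDS code cancel all symbols outside $U$. The answers in the pure group involve no such symbols. In total, the user obtains $n_1n_0(N-T+Tp)=D_1\ell$ linear equations in the $D_1\ell$ symbols on $U$. Their determinant is a polynomial of degree at most $D_1\ell$ in the coefficients on $U$. We exhibit a point at which it is nonzero.

Consider one copy of the list. In each non-pure group choose $Tk$ server--row pairs, including all pairs whose row misses $U$, and set their coefficients on $U$ to zero. This is possible because at most $\theta k$ rows miss $U$. The parity-check matrix is invertible on the remaining $(N-T)k$ pairs. To each remaining pair, and to each pair of the pure group, assign one position of $U$ in the support of its row.

Permuting $[m]\setminus\{j\}$ and $[a]$ within component $v$ gives $(m-1)!\,a!$ symmetries. They preserve the list and its division into groups, and act transitively on $U$. In the $n_1$ copies, use the image of our assignment under each symmetry $N-T$ times. Every position of $U$ is then assigned exactly $\ell$ times. Let these $\ell$ pairs each select a different symbol of that position, with coefficient $1$ and all other coefficients on $U$ zero. The resulting system is invertible. By the Schwartz--Zippel lemma, the random system is singular with probability at most $D_1\ell/q$.

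\emph{Removing the error.} Let $P_U$ be the law of the $N$ queries of Step~2. Any $T$ servers see exactly $Tk$ coordinates of each codeword, so all the coefficients they see are independent and uniform. Hence the marginal of $P_U$ on any $T$ servers does not depend on $U$.

Let $\mu_U$ be the restriction of $P_U$ to the singular outcomes. For $S\subseteq[N]$, let $\mu_U^S$ be its image when each query to a server outside $S$ is replaced by a request for the entire database. Put
\begin{equation}\label{eq:fix}
P_U'=P_U-\sum_{S\subseteq[N]}(-1)^{N-|S|}\mu_U^S+\sum_{S\subsetneq[N]}\sum_{U'}\mu_{U'}^S ,
\end{equation}
where $U'$ ranges over all candidates. The term $S=[N]$ deletes the singular outcomes, and the last sum dominates every other negative term. So $P'_U$ is a nonnegative measure, and decoding succeeds everywhere on its support.

Given a coalition, choose a server $n$ outside it. In the alternating sum, the terms $S$ and $S\triangle\{n\}$ have the same marginal on the coalition and opposite signs. Thus the coalition's marginal of $P_U'$ does not depend on $U$. Neither does the total mass, which is $1+O(1/q)$. The user draws the queries of Step~2 from $P_U'$, normalized. The entire database is requested with probability $O(1/q)$.

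\emph{Privacy.} Since $W$ is uniform, $\pi$ is uniform and independent of $(U,W')$. The rest of a coalition's view is independent of $(\pi,U,W')$. Hence, given the view, $i\in W$ has the probability that the fixed position $\pi(i)$ lies in $W'$, namely $\delta$.

\emph{Rate.} In Step~2 each answer has entropy at most $(n_0n_1+o(1))\log q$. So this step achieves the rate $1-\theta+\theta p$ in the limit, and the protocol achieves
\[
\Big(\frac x{1-\theta+\theta p}+\frac{1-x}{1-\theta}\Big)^{-1}=1-\theta+\theta p\omega,
\]
where $\omega$ is the share of the first summand in the parenthesis. The parenthesis lies between $1$ and $1/(1-\theta)$, which gives both bounds on $\omega$.
\end{proof}

\subsection{Choice of Parameters}
For (a) and (b), take $g=1$, $m=\lceil t/\delta\rceil$, $M=\binom mt$, and $a=\lfloor K/M\rfloor$. Then~\eqref{eq:par} holds if $M\le K$. Moreover $m>t$, $\delta'\ge\delta(1-1/m)$, $p=(1-1/t)\delta'$, and $x=(\delta'/\delta)(K_1/K)$.

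\emph{Part (a).} Put $y=\log K/\log(11/\delta)$. If $y<2$, the claim follows from $\gamma\ge0$. Otherwise let $t=\lfloor y\rfloor\ge2y/3$. Since $m\le2t/\delta$,
\[
tM\le2^t(em/t)^t\le(11/\delta)^t\le K .
\]
Hence $1-x\le1/m+M/K\le2/t$ and $0\le\delta-p\le2\delta/t$. By Lemma~\ref{lem:ach},
\[
\delta-\gamma\le(\delta-p)+\delta(1-\omega)\le\frac{4\delta}{(1-\theta)t}\le\frac{6\delta}{(1-\theta)y}.
\]

\emph{Part (b).} Let $t=2$. Then $3\le m\le\lceil\sqrt K\rceil$, so $M\le K$ and $K_1\ge K/2$. Thus $x\ge1/3$ and $p=1/m\ge\delta/3$, and Lemma~\ref{lem:ach} gives the claim.

\emph{Part (c).} Take $t=2$, $a=1$, $m=\lceil D/4\rceil+1$, and $g=\lceil2/(m\delta)\rceil$, so that $\delta'\le\delta$. If $D\le4$, then $K_1=\lceil K/D\rceil\le K$. If $D\ge5$, then $m-1\le2D/5$ and $m\le3D/5$, so
\[
K_1\le\frac{m-1}\delta+\binom m2\le\frac{2K}5+\frac{3D^2}{25}\le K .
\]
In both cases $x\ge1/4$, $m\le2D$, and $g\le8K/D^2+1\le12K/D^2$. The claim follows from Lemma~\ref{lem:ach} and $p\ge(Nm)^{-g}$.

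\section{Conclusion and Future Work}
We have shown that the asymptotic capacity of multi-server retrieval with individual privacy is $1-(T/N)(1-D/K)$, and that linear transformation approaches this value exactly when $L/D\to1$. For retrieval we also found the order of the second term and a threshold at $D\approx\sqrt K$. In contrast to the single-server case, individual privacy makes retrieval cheaper than joint privacy even without side information. The following questions remain.
\begin{itemize}
\item[1)] We have not determined the capacity for fixed $L/D<1$. Theorem~\ref{thm:ub}(c) shows only that it stays away from $C^*$.
\item[2)] The constants in Corollary~\ref{cor}(ii,iii) are open, as is the exact retrieval capacity for general finite $K$ and $D$.
\item[3)] Our protocol uses long messages and large fields. It would be useful to know how far both can be reduced, and how side information changes the capacity.
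\end{itemize}

\appendix[Examples of the Overlapping-Stars Protocol]
Both examples have $N=2$, $T=1$, and $g=a=1$. In both, $D_1=D$, so Step~3 is not needed.

\begin{example}
Let $K=15$ and $L=D=5$, and take $m=6$ and $t=2$. The user places the messages on the edges of the complete graph on six vertices, so that the desired ones form the star of a uniform vertex $j$. Each edge has two endpoints, so each message is desired with probability $1/3$ given the placement.

In one copy of the list, each server returns six symbols, one combination over the star of each vertex. For a vertex $u\ne j$, the two servers use the same coefficients except on the edge $\{u,j\}$, so the difference of their answers involves only a desired message. For the vertex $j$, both answers involve only desired messages. The user obtains $7$ useful equations from $12$ symbols. The rate tends to $7/12$ as $q\to\infty$, while the joint-privacy capacity is $4/7$~\cite{BU}.
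\end{example}

\begin{example}
Let $m=2t$, $K=\binom{2t}t$, and $L=D=K/2$. The rate tends to $3/4-1/(4t)$ as $q\to\infty$. For $K=70$ this is $11/16$, while the joint-privacy capacity is $2/3$ for every $t$~\cite{BU}. Since $t\sim\frac12\log K$, the distance to $C^*=3/4$ has order $1/\log K$. By Theorem~\ref{thm:ub}(b), no protocol improves this order.
\end{example}

\end{document}
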